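# Factorized Energy Guidance Can Reverse the Offline-to-Online Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-Guided Diffusion Sampling (EDIS) generates transitions for online fine-tuning by steering a diffusion model with three energies, one each for the state, the action and the next state. We determine how far its output can be from the on-policy law when every network is perfect. Guidance can act in the opposite direction to the one intended: in a stable linear-Gaussian MDP, with data from a policy $\pi^0$ and target policy $\pi^\theta$, the sampler produces the transitions of $\pi^{-\theta}$, up to an arbitrarily small relative error. The damage is nevertheless bounded in every dimension. With the reverse SDE, guidance multiplies the KL distribution shift by at most 16, and this constant is sharp. Every other constant level of stochasticity has a strictly larger worst case, and the probability flow ODE has no finite one. More generally, exact conditional models trained under context shifts $D_1,\dots,D_k$ compose with KL error at most $4(\sum_j\sqrt{D_j})^2$, which is sharp for every $k$.

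## 1. Introduction

Offline-to-online reinforcement learning (RL) fine-tunes a pretrained policy with few interactions. Replaying the offline data saves samples, but those data do not follow the distribution of the current policy. Liu et al. (2024) proposed EDIS to close this gap. It trains a diffusion model on stored transitions and guides it with three energies, which match the on-policy state law, the current policy and the dynamics.

Two results motivate this design. At zero noise, the three energies sum to the correct log density ratio (Liu et al., 2024, Thm. 3.1). At positive noise, there is an intermediate energy that guides exactly (Lu et al., 2023). However, that energy depends on the whole noisy transition. EDIS learns its three parts separately, and it draws the contexts of the conditional parts from the buffer. Its analysis then treats the generator's error as a statistical error that vanishes with more data. This leaves a basic question open:

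*If all networks are perfect, are the generated transitions closer to the on-policy law than the data they replace?*

Sums of noised scores are known to be inexact (Du et al., 2023; Soiffer et al., 2026). One might still expect three individually correct energies to remove part of the shift. We show that they can instead reverse the correction almost exactly, for any bounded amount of Langevin correction.

We then determine the worst case. It depends only on the distribution shift, with no dependence on dimension, smoothness or coverage. The upper bound is a short application of Girsanov's theorem. The main work is a matching construction, in which the entire path-space error survives in the final sample.

## 2. Preliminaries

### 2.1. Markov Decision Process and Distribution Shift

States and actions are Euclidean vectors, and all data laws have finite second moments. Let $T(s'|s,a)$ be the transition kernel, $\pi$ the current policy, and $d$ its normalized discounted state distribution. The buffer has state law $\mu$ and behavior policy $\beta$. Write

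$$Q=d\,\pi\,T,\qquad P=\mu\,\beta\,T,\qquad \bar P=\mu\,\beta,\qquad R=\mu\,\pi .$$

Here $Q,P$ are laws of $(s,a,s')$, and $\bar P,R$ are laws of $(s,a)$. The *distribution shift* and the *state shift* are

$$D=\mathrm{KL}(Q\|P)=\mathrm{KL}(d\pi\|\bar P),\qquad D_S=\mathrm{KL}(d\|\mu)\le D.$$

In our worst-case MDPs each policy starts from its stationary law, which is then its occupancy for every discount factor.

### 2.2. Sampling with a Diffusion Model

For a law $A$, let $A_t=A*\mathcal N(0,tI)$. Given densities $r_t$ and a bounded measurable schedule $\lambda(t)\ge0$, the sampler starts at $Z_{t_1}\sim\mathcal N(0,t_1I)$ and runs with decreasing $t$:

$$\mathrm dZ_t=c(t)\,\nabla\log r_t(Z_t)\,|\mathrm dt|+\sqrt{\lambda(t)}\,\mathrm d\omega_t,\qquad c=\frac{1+\lambda}{2},\tag{1}$$

where $\omega$ is a Brownian motion. This is the family of Karras et al. (2022) used by EDIS, with the noise variance as time. The choice $\lambda=0$ gives the probability flow ODE, and $\lambda=1$ gives the reverse SDE. Larger values add more Langevin correction.

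We remove initialization and early-stopping effects by setting

$$\mathrm{Err}_\lambda=\limsup_{t_0\downarrow0}\ \limsup_{t_1\uparrow\infty}\ \mathrm{KL}\big(Q_{t_0}\,\|\,\mathrm{Law}(Z_{t_0})\big).$$

In all our examples the output converges to a nondegenerate Gaussian $\widehat Q$, and $\mathrm{Err}_\lambda=\mathrm{KL}(Q\|\widehat Q)$.

## 3. Factorized Energy Guidance

### 3.1. The Ideal Energies

The positive samples for the three energies of EDIS come from $d$, $R$ and $P$, and are noised to level $t$. The negative samples come from the diffusion model, with density $p_t$. The population optima of the contrastive losses are

$$e^{-\mathcal E_{1,t}}=\frac{d_t(s)}{p_t(s)},\qquad e^{-\mathcal E_{2,t}}=\frac{R_t(a|s)}{p_t(a|s)},\qquad e^{-\mathcal E_{3,t}}=\frac{P_t(s'|s,a)}{p_t(s'|s,a)}.$$

This uses two conventions. Contexts are noised too, as they are during sampling. Also, a contrastive loss identifies a conditional energy only up to a function of its context, and we choose the normalization required by the zero-noise identity.

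We call the resulting sampler *ideal EDIS*. It runs Eq. (1) with

$$r_t=p_t\,e^{-\mathcal E_{1,t}-\mathcal E_{2,t}-\mathcal E_{3,t}}=d_t(s)\,\frac{R_t(s,a)}{\mu_t(s)}\,\frac{P_t(s,a,s')}{\bar P_t(s,a)}.\tag{2}$$

Although $r_0=Q$, in general $r_t\ne Q_t$. A conditional law given a noisy context depends on the distribution of the clean context.

### 3.2. Factorizations with More Blocks

More generally, let $Q$ be a law on blocks $(x^0,\dots,x^k)$, with marginals $Q^0$, $Q^{<j}$ and $Q^{\le j}$. Factor $j$ is trained on contexts $x^{<j}\sim M^j$, followed by the *correct* conditional $Q(x^j|x^{<j})$. Call this joint training law $R^j$, and put

$$r_t=Q^0_t\prod_{j=1}^k\frac{R^j_t}{M^j_t},\qquad D_j=\mathrm{KL}(Q^{<j}\|M^j).\tag{3}$$

Ideal EDIS is the case $k=2$, with $D_1=D_S$ and $D_2=D$.

## 4. Theoretical Analysis

We first show that the correction can have the wrong sign. All proofs are in Appx. A.

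**Theorem 4.1 (Reversal).** *For every $\varepsilon\in(0,1)$ and $\Lambda<\infty$, there are a stable linear-Gaussian transition kernel and state-independent Gaussian policies $\pi^\theta$, $\theta\in\mathbb R$, with the following properties. The stationary transition law of $\pi^\theta$ is $Q^\theta=\mathcal N(\theta\bar z,\Sigma)$, with $\bar z\neq0$ and $\Sigma\succ0$. For every $\theta$ and every schedule $0\le\lambda(t)\le\Lambda$, ideal EDIS with buffer $P=Q^0$ and target $Q=Q^\theta$ satisfies*

$$\mathrm{KL}(Q^{-\theta}\|\widehat Q)\le\varepsilon\,\mathrm{KL}(Q^{\theta}\|Q^0).$$

The proof shows that $\widehat Q$ has covariance $\Sigma$ and that its mean is linear in the guidance. Multiplying the energies by a weight $w>0$ therefore gives error at least $(1+w-w\sqrt\varepsilon)^2D$. Every positive weight is worse than no guidance, even for an arbitrarily small policy update.

The next theorem limits the error for arbitrary distributions.

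**Theorem 4.2 (Composition bound).** *For every factorization (3) and every constant $\lambda>0$,*

$$\mathrm{Err}_\lambda\le\frac{(1+\lambda)^2}{\lambda}\Big(\sum_{j=1}^k\sqrt{D_j}\Big)^2.$$

*At $\lambda=1$ the bound is sharp for every $k$. There are Gaussian instances along which the ratio of the two sides tends to one and $D_1:\dots:D_k$ tends to any prescribed positive proportions.*

Equal context shifts can thus compound quadratically in the number of factors, although each factor is exact. Sampling the same conditionals one after another, with clean contexts, has no error.

To compare EDIS with direct replay, we measure its error relative to the original shift.

**Definition 4.3 (Amplification coefficient).** For constant $\lambda\ge0$, let $\Gamma(\lambda)$ be the supremum of $\mathrm{Err}_\lambda/D$ for ideal EDIS, over all MDPs, policies and buffers with $0<D<\infty$.

**Theorem 4.4 (Exact worst case).** *With the reverse SDE, ideal EDIS satisfies*

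$$\mathrm{Err}_1\le4\big(\sqrt{D_S}+\sqrt D\big)^2\le16D,$$

*and $\Gamma(1)=16$. The supremum is approached by stable linear-Gaussian MDPs in which $P$ and $Q$ are stationary transition laws of linear-Gaussian policies.*

Direct replay has ratio one. Each of the two conditional factors can contribute $2\sqrt D$ to the square root of the error, and the two contributions can align.

Since $r_0$ is correct, it is natural to try more Langevin correction. This makes the worst case larger.

**Theorem 4.5 (Effect of stochasticity).** *We have $\Gamma(0)=\infty$, and $\Gamma(\lambda)>16$ whenever $\lambda\ne1$. For all $\lambda>0$,*

$$10^{-4}\,\frac{(1+\lambda)^2}{\lambda}\le\Gamma(\lambda)\le4\,\frac{(1+\lambda)^2}{\lambda}.$$

The hard instance here depends on $\lambda$. The theorem does not exclude convergence on a fixed instance as $\lambda\to\infty$.

## 5. Examples

### 5.1. Bias in a Scalar System

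The bias already appears at unit scale. Take $s'=\alpha s+\sqrt{1-\alpha^2}\,\xi$, with $0<\alpha<1$, standard normal $\xi$ and no action. Let $d=\mathcal N(0,1)$, $\mu=\mathcal N(-m,1)$ and $\lambda=1$.

The guidance field is $(m/(1+t),0)$. The covariance of $(s,s')$ has eigenvectors $(1,\pm1)/\sqrt2$ and eigenvalues $x=1\pm\alpha$. Along each eigenvector the mean moves by

$$\frac m{\sqrt2}\int_0^\infty\frac{x\,\mathrm dt}{(x+t)(1+t)}=\frac m{\sqrt2}\,\frac{x\log x}{x-1}.$$

As $\alpha\uparrow1$, guidance therefore removes only the fraction $\log2\approx0.69$ of the shift in the state mean. It also distorts dynamics that the unguided model reproduces exactly:

$$\mathbb E_{\widehat Q}[s'-\alpha s]=\frac{m(1-\alpha^2)\log(1-\alpha^2)}{2\alpha}.$$

### 5.2. The Mechanism of Reversal

A diffusion sampler fixes large-scale coordinates first. In our construction it first fixes a coordinate of $s'$ that records a weighted sum of the state coordinates. It then fixes those coordinates one at a time.

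The state energy cannot see $s'$, so it pushes each coordinate up by $\theta$ standard deviations. The denoiser preserves the recorded sum by pushing later coordinates down. With geometric weights, this compensation settles near $-2\theta$, leaving a net displacement of $-\theta$.

### 5.3. Standardized Features

Standardizing each feature does not prevent reversal. In the instance of Thm. 4.1, append an independent centered Gaussian action coordinate, common to all policies and ignored by the dynamics. Choose its variance so that actions and states have the same average coordinate variance.

Every symmetric matrix is orthogonally similar to one with constant diagonal. We may therefore rotate the state and action spaces, and rescale globally, so that every coordinate of $P$ has mean zero and variance one. These operations preserve KL divergences and only reparametrize the schedule, so Thm. 4.1 still holds.

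## 6. Related Work

**Energy Guidance in Reinforcement Learning.** Lu et al. (2023) learn exact guidance with one energy on the full noisy sample. Exact guidance for changing a marginal or a prior is developed by Razafindralambo et al. (2026) and Zang et al. (2026). EDIS (Liu et al., 2024) splits the energy by the chain rule. Yang et al. (2026) use a different three-part energy on trajectories, which we do not analyze.

**Composition of Diffusion Models.** Du et al. (2023) observe that noising does not commute with products of densities. They propose MCMC corrections, and Skreta et al. (2025) propose particle corrections. Bradley et al. (2025) give independence conditions under which adding scores is exact. Closest to our work, Soiffer et al. (2026) consider compositions that include changes of causal mechanisms. They solve the composed ODE for centered Gaussians with commuting covariances and show that its variance can be arbitrarily wrong. Our small-$\lambda$ example uses such a variance error. Reversal instead uses noncommuting covariances. We know of no earlier sharp bound for chain-rule composition in terms of context shift.

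**Error Analysis of Diffusion Samplers.** Our upper bound uses the standard path-space argument (Song et al., 2021; Chen et al., 2023). Giapitzakis et al. (2026) show that this argument can overestimate terminal error. For the errors studied here, it is sharp at $\lambda=1$, including the constant. The lower bounds borrow two classical tools: an all-pass filter built from plane rotations (Gray and Markel, 1975) and asymptotic integration of nearly diagonal systems (Levinson, 1948).

## 7. Conclusion

Perfect factorized energies need not reduce distribution shift. They can reverse the intended correction, and their worst-case amplification under the reverse SDE is exactly 16. The bias disappears if one learns the exact joint energy or samples the factors sequentially with clean contexts.

Our extremal instances are highly ill-conditioned and concern the continuous-time sampler, so they do not contradict the empirical gains of EDIS. The worst case under a condition-number bound, and the exact value of $\Gamma(\lambda)$ for $\lambda\notin\{0,1\}$, remain open.

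## A. Proofs and Additional Theory

### A.1. Gaussian Factors at Separated Scales

Throughout this subsection, $0\le\lambda(t)\le\Lambda$ and $\bar c=(1+\Lambda)/2$.

Consider a finite list of triples $(\epsilon_\alpha,v_\alpha,w_\alpha)$, with $\epsilon_\alpha=\pm1$, $\sum_\alpha\epsilon_\alpha=1$ and $v_\alpha>0$. Define

$$j(t)=\sum_\alpha\frac{\epsilon_\alpha}{v_\alpha+t},\qquad b(t)=\sum_\alpha\frac{\epsilon_\alpha w_\alpha}{v_\alpha+t},\qquad\psi(t)=e^{-\int_0^tcj},$$

$$m=\int_0^\infty c\,\psi\, b,\qquad\nu=\int_0^\infty\lambda\psi^2+\lim_{t\to\infty}t\psi(t)^2,\qquad H=\frac{m^2}{\nu}.\tag{4}$$

The scalar sampler with score $-j(t)z-b(t)$ has output $\mathcal N(-m,\nu)$.

**Lemma A.1.** *(a) Let $v>0$ and $L=\sum_\alpha|\log(v_\alpha/v)|$. Then*

$$\psi(t)\le e^{\bar cL}\sqrt{v/(v+t)},\qquad|\log(\nu/v)|\le2\bar cL,\qquad m=\sum_\alpha\epsilon_\alpha w_\alpha g_\alpha,$$

*where $g_\alpha>0$ and $|\log g_\alpha|\le(\bar c+1)L$.*

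*(b) Let $\lambda$ be constant, let one triple be $(+,v,0)$, and let all other variances tend to one. Then $H=(\sum\epsilon_\alpha w_\alpha f_\alpha)^2$, summed over the other triples, where each $f_\alpha$ is independent of the $w$'s and tends to*

$$f(v)=c\,v^{c-1/2}\int_0^\infty\frac{\mathrm dt}{(v+t)^c(1+t)}.$$

*Proof.* Put $\psi_v=\exp(-\int_0^tc(s)/(v+s)\,\mathrm ds)$. Since $c\ge1/2$, we have $\psi_v\le\sqrt{v/(v+t)}$. The identities

$$\psi_v'=-\frac{c\psi_v}{v+t},\qquad\big((v+t)\psi_v^2\big)'=-\lambda\psi_v^2$$

give $\int c\psi_v/(v+t)=1$ and $\int\lambda\psi_v^2+\lim t\psi_v^2=v$. Moreover,

$$\int_0^\infty\Big|\frac1{v_\alpha+t}-\frac1{v+t}\Big|\,\mathrm dt=|\log(v_\alpha/v)|.\tag{5}$$

Thus $\log(\psi/\psi_v)$ is bounded in absolute value by $\bar cL$ and converges at infinity. Part (a) follows with $g_\alpha=\int c\psi/(v_\alpha+t)$.

In (b), the other signs sum to zero, so Eq. (5) gives $\psi/\psi_v\to1$ uniformly. Hence $\nu\to v$. Since $\psi_v=(v/(v+t))^c$, we obtain $f_\alpha:=g_\alpha/\sqrt\nu\to f(v)$. ∎

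We now reduce a multivariate sampler to these scalar quantities. Give each coordinate $u_i$ an integer *level* $\ell_i\ge0$. The sampler acts on $z=\Delta u$, where $\Delta=\mathrm{diag}(\sigma_i)$ and $\sigma_i=\delta^{\ell_i}$.

Take finitely many nondegenerate Gaussian laws $A^\alpha$ on subsets of the $u$-coordinates, independent of $\delta$. Give them signs $\epsilon_\alpha$ that sum to one over the laws containing any given coordinate. Let $\log r_t$ be the signed sum of their log densities after scaling by $\Delta$ and noising.

The *innovation* of $u_i$ under $A^\alpha$ is $u_i$ minus its conditional mean given that law's coordinates of lower level. It is an affine function of $u$. Assume that, under each law, the innovations are mutually independent. Let $v_{\alpha i}$ be their variances and $w_{\alpha i}$ their values at a fixed reference point $u^*$. Define $H_i$ by Eq. (4), using the triples of coordinate $i$ and the schedule $t\mapsto\lambda(\sigma_i^2t)$.

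**Lemma A.2.** *For small $\delta$, the output converges to a nondegenerate Gaussian $\mathcal N(\hat m,\widehat\Sigma)$. With $z^*=\Delta u^*$,*

$$(\hat m-z^*)^\top\widehat\Sigma^{-1}(\hat m-z^*)=\sum_iH_i+o(1)\qquad(\delta\to0),$$

*uniformly over schedules bounded by $\Lambda$.*

*Proof.* Constants may depend on the laws, levels, $u^*$ and $\Lambda$, but not on $\delta$, $t$ or the schedule. Write $\nabla\log r_t(z)=-J_t(z-z^*)-B_t$, where $J_t$ is symmetric.

*Step 1: the field is nearly diagonal.* Fix one law and suppress its index. Its innovation vector $\iota$ satisfies $u-\mathbb Eu=F\iota$, where $F-I$ has nonzero $(i,l)$ entries only when $\ell_l<\ell_i$. Therefore $G=\Delta F\Delta^{-1}=I+O(\delta)$. The scaled law has covariance $\Sigma=GSG^\top$, with $S=\mathrm{diag}(\sigma_i^2v_i)$, and $z^*-\mathbb Ez=G\Delta w$.

Put $N=G^{-1}G^{-\top}=I+O(\delta)$. Since $\|t(S+tN)^{-1}\|\le2$ for small $\delta$,

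$$(S+tN)^{-1}(S+tI)=I+t(S+tN)^{-1}(I-N)=I+O(\delta).$$

As $\Sigma+tI=G(S+tN)G^\top$, it follows that

$$(\Sigma+tI)^{-1}=(I+O(\delta))(S+tI)^{-1}G^{-1}.\tag{6}$$

The difference $(\Sigma+tI)^{-1}-(S+tI)^{-1}$ is thus $O(\delta)/(\min_i\sigma_i^2+t)$. It is also $O(\delta)/t^2$, by the resolvent identity. Sum over the laws, and put $\tilde j_i(t)=\sigma_i^{-2}j_i(t/\sigma_i^2)$. This gives

$$J_t=\mathrm{diag}(\tilde j_i(t))+E_t,\qquad\int_0^\infty\|E_t\|\,\mathrm dt=O(\delta\log(1/\delta)).\tag{7}$$

With $g(t)=\sum_l\sigma_l/(\sigma_l^2+t)$, Eq. (6) also gives

$$(B_t)_i=\sigma_i^{-1}b_i(t/\sigma_i^2)+O(\delta)g(t),\qquad\|B_t\|=O(g(t)).\tag{8}$$

*Step 2: the adjoint equation is nearly diagonal.* Fix $i$. We seek a solution of $\dot\phi=-cJ_t\phi$ of the form

$$\phi^i_t=\sigma_i^{-1}\psi_i(t/\sigma_i^2)\,h(t).$$

This requires $\dot h_l=-c(\tilde j_l-\tilde j_i)h_l-c(Eh)_l$. Let $\mathcal K_l(t,s)=\exp(-\int_s^tc(\tilde j_l-\tilde j_i))$.

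By Eq. (5), $\tilde j_l$ is within $O(1)$ of $1/(\sigma_l^2+t)$ in $L^1$. Hence $\mathcal K_l(t,s)=O(1)$ for $s\le t$ if $\sigma_l\le\sigma_i$, and for $s\ge t$ otherwise. Following Levinson, consider

$$h_l(t)=\begin{cases}\mathbb 1_{l=i}-\int_0^t\mathcal K_l(t,s)\,c(s)\,(E_sh(s))_l\,\mathrm ds,&\sigma_l\le\sigma_i,\\[2pt] \int_t^\infty\mathcal K_l(t,s)\,c(s)\,(E_sh(s))_l\,\mathrm ds,&\sigma_l>\sigma_i.\end{cases}$$

By Eq. (7), the integral operator has norm $o(1)$ on bounded continuous functions. The fixed point solves the required equation and satisfies $h_l(t)=\mathbb 1_{l=i}+o(1)$ uniformly in $t$. In particular, the vectors $\phi^i_0$ form a basis.

For fixed $\delta$, we have $J_t-\tilde j_i(t)I=O(t^{-2})$. So $h(t)$ converges as $t\to\infty$, and hence so does $\sqrt t\,\phi^i_t$.

*Step 3: the output.* Itô's formula gives

$$\phi^i_{t_0}\cdot(Z_{t_0}-z^*)=\phi^i_{t_1}\cdot(Z_{t_1}-z^*)-\int_{t_0}^{t_1}c\,\phi^i_t\cdot B_t\,\mathrm dt+\int_{t_0}^{t_1}\sqrt\lambda\,\phi^i_t\cdot\mathrm d\omega_t.$$

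As $t_1\to\infty$ and $t_0\to0$, these variables converge jointly in law to a Gaussian vector.

Lem. A.1 gives $\sigma_i^{-1}\psi_i(t/\sigma_i^2)=O(t^{-1/2})$, and $\int t^{-1/2}g(t)\,\mathrm dt$ is finite and independent of $\delta$. By Eq. (8), the limiting means are therefore $-m_i+o(1)$. By Cauchy–Schwarz, the limiting covariances are

$$\int_0^\infty\lambda\,\phi^i_t\cdot\phi^l_t\,\mathrm dt+\lim_{t\to\infty}t\,\phi^i_t\cdot\phi^l_t=\sqrt{\nu_i\nu_l}\,(\mathbb 1_{i=l}+o(1)).$$

Lem. A.1 bounds $m_i$, $\nu_i$ and $1/\nu_i$. The claim follows because Mahalanobis distance is invariant under a change of basis. ∎

### A.2. The Hard MDP

Fix $n\ge2$ and $\rho\in(0,1)$. Put $\kappa=\sqrt{1-\rho^2}$ and $K=\kappa/(1-\rho)$, so that $K>1$ and $K\to\infty$ as $\rho\to1$. Given $u_1,\dots,u_n$ and $y_{n+1}$, define for $i=n,\dots,1$

$$y_i=\kappa u_i+\rho y_{i+1},\qquad W_i=\rho u_i-\kappa y_{i+1}.\tag{9}$$

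**Lemma A.3.** *The map $(u_1,\dots,u_n,y_{n+1})\mapsto(y_1,W_1,\dots,W_n)$ is orthogonal. For independent standard normal inputs,*

$$u_i-\mathbb E[u_i\mid y_1,u_1,\dots,u_{i-1}]=\rho W_i.$$

*Suppose instead that all $u_i=1$. If $y_{n+1}=K$, then $y_i=K$ and $W_i=-1$. If $y_{n+1}=0$, then $W_i=-1+(1+\rho)\rho^{n-i}$.*

*Proof.* Each step is orthogonal, with inverse $u_i=\kappa y_i+\rho W_i$, $y_{i+1}=\rho y_i-\kappa W_i$. By induction, $(y_1,u_{<i})$ and $(y_1,W_{<i})$ determine each other and determine $y_i$. This proves the innovation formula. The final claims follow from $\kappa+\rho K=K$ and $\kappa K=1+\rho$. ∎

In normalized coordinates, the state is $u=(u_0,\dots,u_n)$ and the action is $a=(a_0,\dots,a_n)$. Let $e=a+\xi$, where $\xi\sim\mathcal N(0,\eta I)$ and $0<\eta\le1/2$. Apply Eq. (9) with $y_{n+1}=e_0$, and set

$$u'_0=y_1,\qquad u'_1=e_1,\qquad u'_i=-\rho W_{i-1}+\kappa e_i\quad(2\le i\le n).\tag{10}$$

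Coordinates $u_i,u'_i$ have level $i$, and all action coordinates have level $n+1$. The actual MDP uses the scaled coordinates. Its shift $D$ does not depend on $\delta$.

Write Eq. (10) as $u'=Au+Be$. The rows of $[A\ B]$ are orthonormal. The matrix $B$ is triangular, with diagonal $(\rho^n,1,\kappa,\dots,\kappa)$. Hence $AA^\top=I-BB^\top\prec I$, and the system is stable. Put

$$p=(K,1,\dots,1),\qquad q=(K,1,1/K,\dots,1/K).$$

Lem. A.3 and $\kappa/K=1-\rho$ give $Ap+Bq=p$. Consequently, for $v>\eta$,

$$a\sim\mathcal N(\theta q,(v-\eta)I)\quad\text{has stationary state law}\quad\mathcal N(\theta p,vI).\tag{11}$$

The behavior policy is the case $\theta=0$, $v=1$. Under $P$, the variables $u_0,y_1,W_1,\dots,W_n,e_1,\dots,e_n$ are independent standard normals. By induction, the coordinates of level at most $i\le n$ generate the same information as $u_0,y_1,W_1,\dots,W_i,e_1,\dots,e_i$. The innovations under $P$ are therefore mutually independent, and are as follows.

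| Coordinate | Innovation | Variance |
|---|---|---|
| $u_0$, $u'_0$, $u'_1$ | the coordinate itself | $1$ |
| $u_i$, $i\ge1$ | $\rho W_i$ | $\rho^2$ |
| $u'_i$, $i\ge2$ | $\kappa e_i$ | $\kappa^2$ |
| $a_i$ | $a_i-(1-\eta)e_i$ | $\eta(1-\eta)$ |

### A.3. Proof of Thm. 4.1

Let $\pi^\theta$ be the policy in Eq. (11) with $v=1$ and $\eta=1/2$. The laws $d,\mu$ have equal covariances, as do $R,\bar P$. The score of Eq. (2) is thus $\nabla\log P_t$ plus a spatially constant vector proportional to $\theta$. It follows that $\widehat Q$ has covariance $\Sigma$ and mean linear in $\theta$. We may assume $\theta=1$.

Apply Lem. A.2 at the mean of $Q^{-1}$. The four laws other than $P$ have independent coordinates. For $u_i$ with $1\le i\le n$, the triples from $d,R,\mu,\bar P,P$ are

$$(+,1,-2),\quad(+,1,-1),\quad(-,1,-1),\quad(-,1,-1),\quad(+,\rho^2,\rho).$$

The signed sum of the last entries is $\rho-1$. Lem. A.1(a) therefore gives $H_{u_i}\le\gamma_\Lambda(\rho)$, where $\gamma_\Lambda(\rho)\to0$ as $\rho\to1$, independently of $i$, $n$ and the schedule.

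For $a_i$, the triples from $R,\bar P,P$ are $(+,\tfrac12,-2q_i)$, $(-,\tfrac12,-q_i)$ and $(+,\tfrac14,-q_i/2)$. Hence $H_{a_i}\le C_\Lambda q_i^2$. The remaining coordinates give

$$H_{u_0}=4K^2,\qquad H_{u'_0}=K^2,\qquad H_{u'_1}=1,\qquad H_{u'_i}=K^{-2}\quad(i\ge2).$$

Since $2D\ge2D_S=\|p\|^2\ge n$,

$$\frac{\mathrm{KL}(Q^{-1}\|\widehat Q)}{D}\le\gamma_\Lambda(\rho)+C'_\Lambda\Big(\frac1{K^2}+\frac{K^2}n\Big)+o(1)\qquad(\delta\to0).$$

Choose $\rho$ close to one, then $n$ large, and then $\delta$ small. ∎

### A.4. Proof of Thm. 4.2

*Upper bound.* We use three standard facts on an interval $[t_0,t_1]\subset(0,\infty)$.

1. Noised scores are smooth and satisfy $\|\nabla\log A_t(z)\|\le(3\|z\|+4\mathbb E_A\|X\|)/t$ (Polyanskiy and Wu, 2016). All the SDEs below therefore have unique nonexplosive solutions.
2. Eq. (1) with $r_t=A_t$, started from $A_{t_1}$, has marginals $A_t$. For $\lambda=1$ it is the time reversal of the noising process (see Karras et al., 2022; Song et al., 2021).
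3. By Girsanov's theorem, two such SDEs with diffusion coefficient $\sqrt\lambda$ have path KL equal to their initial KL plus $(2\lambda)^{-1}$ times the integrated squared drift difference, averaged under the first law.

The noising paths started from $A$ and $A'$ have KL at most $\mathrm{KL}(A\|A')$. Reversing them and applying these facts gives the familiar inequality (cf. Verdú, 2010)

$$\int_{t_0}^{t_1}\mathbb E_{A_t}\Big\|\nabla\log\frac{A_t}{A'_t}\Big\|^2\mathrm dt\le2\,\mathrm{KL}(A\|A').\tag{12}$$

Telescoping the marginals of $Q_t$ in Eq. (3) yields

$$\log\frac{Q_t}{r_t}=\sum_{j=1}^k\Big(\log\frac{Q_t^{\le j}}{R^j_t}-\log\frac{Q_t^{<j}}{M^j_t}\Big).$$

The clean conditionals agree, so $\mathrm{KL}(Q^{\le j}\|R^j)=D_j$. By Eq. (12), the gradients of both terms with index $j$ have norm at most $\sqrt{2D_j}$ in $L^2(Q_t\,\mathrm dt)$. Girsanov's theorem, data processing and the triangle inequality now give

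$$\mathrm{KL}(Q_{t_0}\|\mathrm{Law}(Z_{t_0}))\le\frac{\mathbb E_Q\|X\|^2}{2t_1}+\frac{c^2}{2\lambda}\Big(2\sum_j\sqrt{2D_j}\Big)^2.$$

The first term bounds the initial KL by convexity. Letting $t_1\to\infty$ proves the upper bound.

*Sharpness.* Under $Q$, let $x^0=(u_1,\dots,u_n)$ be standard normal, with $u_i$ at level $i$. For $j\ge1$, let $x^j$ be the variable $y_1$ of Eq. (9), computed with a fresh standard normal $y_{n+1}=\zeta_j$. Give each $x^j$ level zero.

Under $M^j$, take $u\sim\mathcal N(-\theta_j\mathbf 1,I)$ with $\theta_j>0$, and let $x^1,\dots,x^{j-1}$ be standard normals independent of $u$ and of each other. Then $2D_j=n\theta_j^2+O(1)$, with a remainder independent of the $\theta_j$.

Apply Lem. A.2 at zero, the mean of $Q$. For $u_i$, the law $Q^0$ contributes $(+,1,0)$, and $M^j$ contributes $(-,1,\theta_j)$. By Lem. A.3, $R^j$ contributes

$$\big(+,\ \rho^2,\ -\rho\theta_j[1-(1+\rho)\rho^{n-i}]\big).$$

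The Gaussian divergence $\mathrm{KL}(Q\|\widehat Q)$ is at least half the quadratic form in Lem. A.2. First let $\delta\to0$. Then let the $\theta_j$ tend to infinity with their squares in the prescribed proportions, then $n\to\infty$, and finally $\rho\to1$. By Lem. A.1(a), the resulting lower bound on $\mathrm{Err}_1/(\sum_j\sqrt{D_j})^2$ tends to

$$\frac{(2\sum_j\theta_j)^2}{(\sum_j\theta_j)^2}=4.\qquad∎$$

### A.5. Proof of Thm. 4.4

The upper bound follows from Thm. 4.2. For the lower bound, we prove that every constant $\lambda\ge0$ and every $v>0$ satisfy

$$\Gamma(\lambda)\ge16f(v)^2.\tag{13}$$

Since $f(1)=1$, this suffices.

Use the MDP of Appx. A.2 with $\eta=\min(1,v)/2$, and take the current policy from Eq. (11). Add one action coordinate $a_*$ of level zero, ignored by the dynamics. With fresh standard normal noise $\zeta$, let

$$a_*=\zeta\ \text{ under }\beta,\qquad a_*=\kappa\sum_{i=1}^n\rho^{i-1}(u_i-\theta)+\rho^n\zeta\ \text{ under }\pi.$$

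The stationary state laws are unchanged. The conditional KL of $a_*$, averaged over $d$, does not depend on $\theta$. Hence, as $\theta\to\infty$,

$$\frac{2D}{n\theta^2}\to\frac1n\Big(\|p\|^2+\frac{\|q\|^2}{1-\eta}\Big)=1+O\Big(\frac1{K^2}+\frac{K^2}n\Big).\tag{14}$$

Apply Lem. A.2 at the mean of $Q$. Under $P$ and $\bar P$, the new coordinate is independent of the others. Under $R$, it equals, up to an additive constant, the variable $y_1$ of Eq. (9) with $y_{n+1}=\zeta$. The innovations of all five laws are thus mutually independent, and $\zeta=0$ at the reference point.

For $u_i$ with $1\le i\le n$, the triples are:

| Law | Sign | Variance | Innovation at the reference point |
|---|---|---|---|
| $d$ | $+$ | $v$ | $0$ |
| $\mu$ | $-$ | $1$ | $\theta$ |
| $\bar P$ | $-$ | $1$ | $\theta$ |
| $P$ | $+$ | $\rho^2$ | $-\rho\theta$ |
| $R$ | $+$ | $\rho^2$ | $-\rho\theta[1-(1+\rho)\rho^{n-i}]$ |

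Lem. A.1(b) gives

$$\lim_{\rho\to1}\lim_{n\to\infty}\frac1{n\theta^2}\sum_{i=1}^nH_{u_i}=16f(v)^2.$$

For fixed $\rho,n,\theta$, letting $\delta\to0$ shows that $\Gamma(\lambda)\ge\sum_{i=1}^nH_{u_i}/(2D)$. Now let $\theta\to\infty$, then $n\to\infty$, and then $\rho\to1$. Together with Eq. (14), this proves Eq. (13). ∎

### A.6. Proof of Thm. 4.5

The upper bound follows from Thm. 4.2. Differentiating under the integral gives

$$f'(1)=c-\frac12-\frac{c^2}{c+1}=\frac{c-1}{2(c+1)}.$$

If $\lambda\ne1$, some $v$ near one has $f(v)>1$, so Eq. (13) gives $\Gamma(\lambda)>16$. Also,

$$f(c)=\sqrt c\int_0^\infty\frac{(1+t/c)^{-c}}{1+t}\,\mathrm dt\ge\sqrt c\int_0^\infty\frac{e^{-t}}{1+t}\,\mathrm dt\ge\frac{\sqrt c}2,$$

where the last step is Jensen's inequality. Thus $\Gamma(\lambda)\ge2(1+\lambda)$, which proves the lower bound for $\lambda\ge1$.

For $0\le\lambda\le1$, we use a smaller MDP. Its state $(u_0,u_1)$ has levels $(1,2)$, and its action $(a_*,a)$ has levels $(0,3)$. With independent standard normal noises and $V\ge1$, set

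$$u'_0=u_1+\xi_0,\qquad u'_1=a+\xi_1/\sqrt2,$$

$$\pi:\ a_*=u_1+\zeta,\ \ a\sim\mathcal N(0,\tfrac12),\qquad\beta:\ a_*=u_1+\zeta+\theta,\ \ a\sim\mathcal N(0,V-\tfrac12).$$

The stationary laws are $d=\mathcal N(0,\mathrm{diag}(2,1))$ and $\mu=\mathcal N(0,\mathrm{diag}(V+1,V))$. For fixed $V$, we have $2D=\theta^2+O(1)$.

Both $u_0$ and the pair $(a,u'_1)$ are independent of all other coordinates, so Lem. A.2 applies. Put $v_k=V/(kV+1)$ for $k=1,2$. At the reference point zero, the triples of $u_1$ from $d,\mu,R,\bar P,P$ are

$$(+,1,0),\quad(-,V,0),\quad(+,v_1,0),\quad(-,v_1,v_1\theta),\quad(+,v_2,v_2\theta).$$

Therefore

$$\psi(t)=\Big[\frac{1+t/V}{(1+t)(1+t/v_2)}\Big]^c\le(1+t)^{-c},\qquad b(t)=\theta\Big[\frac{v_2}{v_2+t}-\frac{v_1}{v_1+t}\Big].$$

For $\theta>0$, we have $|b|\le\theta/(1+t)$. As $V\to\infty$, dominated convergence gives

$$\frac{|m|}\theta\to c\int_0^\infty\frac{t\,\mathrm dt}{[(1+t)(1+2t)]^{1+c}}\ge\frac12\int_0^\infty\frac{t\,\mathrm dt}{(1+2t)^4}=\frac1{48}.$$

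If $\lambda>0$, it also gives $\nu\to\lambda\int_0^\infty[(1+t)(1+2t)]^{-2c}\,\mathrm dt\le\lambda$. If $\lambda=0$, then $\nu=v_2/V\to0$.

Let $\delta\to0$, then $\theta\to\infty$, and finally $V\to\infty$. We obtain $\Gamma(0)=\infty$ and, for $0<\lambda\le1$,

$$\Gamma(\lambda)\ge\frac1{48^2\lambda}\ge10^{-4}\,\frac{(1+\lambda)^2}\lambda.\qquad∎$$
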